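# A One-Edge Proof of Exact Graph Estimation with Degree Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Huang and Jebara that the most likely subgraph under log-concave degree priors is recovered by a maximum weight b-matching. The idea is to let the original model score the auxiliary edges of their construction as well. The b-matching weight and the log-probability then become one function, up to constants, and the theorem follows from the effect of deleting a single edge. The proof gives the additive constant explicitly and also applies to priors that forbid some degrees. We also shorten the proof of the concentration bound that motivates the priors, and improve its exponent by a factor of four.

## 1 Introduction

A common problem in network inference is to choose a subgraph using both evidence about individual edges and beliefs about how many neighbors each node should have. The degree terms couple the edges, so the edges cannot be chosen one at a time. Huang and Jebara [7, Theorem 1] showed that the problem remains tractable when the degree priors are log-concave. They attach dummy edges to each node and prove that a b-matching problem on the enlarged graph reproduces the log-probability up to a constant. This article gives a simpler proof of that theorem, for the same construction and under the same hypotheses.

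Encoding a convex cost by its successive differences is a standard device in network flows [1, Chapter 14]. For degrees in general graphs, Apollonio and Sebő [2] gave polynomial algorithms and reductions to b-matching, and Berger and Hochstättler [3] gave a simpler reduction. Deza and Onn [4] reduced convex degree optimization to perfect matching. Meunier and Onn [8, Section 6] recently simplified that reduction, obtaining one that they describe as similar to [3].

The proofs in [7] and [4] treat the two objectives as different functions. They order the auxiliary weights, select the best subset of each size, and evaluate its weight by a telescoping sum. We instead view both objectives as restrictions of a single function, which removes the selection step and the sums. The construction we analyze is that of [7]. Comparing marginal values one element at a time is also an old idea, familiar from the work of Edmonds [5] on submodular functions and Shapley [10] on convex games. Our contribution is the common score in which that comparison is the entire proof.

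### 1.1 Outline

Section 2 states the model, proves the main theorem and extends it to hard degree constraints. Section 3 treats the concentration bound, whose proof is in Appendix A. Section 4 compares our argument with earlier ones.

## 2 MAP Edge Estimation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with nodes $\nu_1,\dots,\nu_n$ and real edge weights $w(\nu_i,\nu_j)=W_{ij}$. Write $w(F)$ for the total weight of an edge set $F$, and let $N_i=\deg(\nu_i,\mathcal E)$. Each node has a potential $\psi_i:\{0,\dots,N_i\}\to\mathbb R$ that is concave, meaning that

$$\delta\psi_i(k)=\psi_i(k)-\psi_i(k-1)$$

is non-increasing in $k$. The model gives each $F\subseteq\mathcal E$ the score and probability

$$S(F)=w(F)+\sum_{i=1}^n\psi_i\big(\deg(\nu_i,F)\big),\qquad \Pr(F\mid\mathcal G)=\frac{e^{S(F)}}{Z},\tag{1}$$

where $Z$ is the normalizing constant. A *maximum a posteriori* (MAP) estimate is a set $F$ of greatest probability.

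### 2.1 Encoding as a b-matching

Following [7], form $\mathcal G_b$ by joining each $\nu_i$ to new dummy nodes $d_{i,1},\dots,d_{i,N_i}$, with weights

$$w(\nu_i,d_{i,j})=-\delta\psi_i(j).\tag{2}$$

We call $j$ the *index* of this dummy edge. A *b-matching* is a set $B$ of edges of $\mathcal G_b$ with $\deg(\nu_i,B)=N_i$ for every $i$. The dummy nodes are unconstrained. If $B\cap\mathcal E=F$, we call the b-matching $B$ a *completion* of $F$.

**Theorem 1** (Huang and Jebara). *Let $C=\log Z-\sum_i\psi_i(N_i)$. For every $F\subseteq\mathcal E$,*

$$\max_{B\text{ a completion of }F}w(B)=\log\Pr(F\mid\mathcal G)+C.\tag{3}$$

*Proof.* Apply the formula for $S$ in (1) to sets containing dummy edges too, counting these edges toward both weight and degree. Every b-matching has $S(B)=w(B)+\sum_i\psi_i(N_i)$, so (3) says that the best completion of $F$ has score $S(F)$.

Take any completion $B$ and delete its dummy edges, highest index first at each node. Deleting $(\nu_i,d_{i,j})$ when $\nu_i$ has degree $k$ changes $S$ by

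$$\delta\psi_i(j)-\delta\psi_i(k).\tag{4}$$

We always have $j\le k$, because $k$ starts at $N_i$ and falls by one per deletion, while $j$ starts no higher and falls by at least one. By concavity (4) is nonnegative, so $S(B)\le S(F)$.

For the completion that uses exactly the indices above $\deg(\nu_i,F)$ at each $\nu_i$, we have $j=k$ at every deletion, so $S(B)=S(F)$. □

A maximum weight b-matching $B$ is in particular a best completion of $B\cap\mathcal E$. It therefore satisfies $w(B)=\log\Pr(B\cap\mathcal E\mid\mathcal G)+C$, which is the form stated in [7]. Maximizing (3) over $F$ shows that the MAP estimates are exactly the sets $B\cap\mathcal E$ obtained from maximum weight b-matchings.

As an illustration, take a node with $N_i=4$ and $\psi_i(k)=-(k-2)^2$, so that its dummy weights are $-3,-1,1,3$. Suppose $F$ has two edges at this node. The table follows the node's dummy weight plus its potential through the deletions, for two different completions.

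| Dummy indices used | Initially | After one deletion | After both |
|---|---|---|---|
| 4, 3 | $4-4=0$ | $1-1=0$ | $0$ |
| 4, 1 | $0-4=-4$ | $-3-1=-4$ | $0$ |

### 2.2 Computational cost and generalized methods

The dummy nodes contribute nothing to $S$ and carry no constraints. Dummy nodes with the same index can therefore be merged, as in [7], leaving a graph with at most $2n$ nodes and $3|\mathcal E|$ edges. Given rational weights and integer lower and upper bounds on each degree, a maximum weight edge set obeying the bounds can be found, or shown not to exist, in polynomial time [9, Chapter 35]. Hence MAP estimation is polynomial. More specific running times depend on the solver and are not part of Theorem 1. Our instance is identical to that of [7], so the same solvers apply.

Several uses of the model assign probability zero to some degrees, and then (2) can take the undefined form $\infty-\infty$. It suffices to omit the corresponding dummy edges.

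**Corollary 1.** *Let $0\le a_i\le b_i\le N_i$ be integers. Suppose that $\psi_i$ is finite and concave on $\{a_i,\dots,b_i\}$ and equals $-\infty$ elsewhere, and that $Z>0$. Give $\nu_i$ only the dummy edges with $a_i<j\le b_i$, and require it to have degree $b_i$. Then $F$ has a completion if and only if $\Pr(F\mid\mathcal G)>0$, and in that case (3) holds with $C=\log Z-\sum_i\psi_i(b_i)$.*

*Proof.* A completion needs $b_i-\deg(\nu_i,F)$ of the $b_i-a_i$ dummy edges at $\nu_i$. It therefore exists exactly when $a_i\le\deg(\nu_i,F)\le b_i$ for all $i$. Now repeat the proof of Theorem 1 with $b_i$ in place of $N_i$. Each deletion has $a_i<j\le k\le b_i$, so every term is finite. □

This covers the special cases listed in [7]:

- Ordinary b-matching has $a_i=b_i$ and needs no dummy edges.
- For bd-matching, $\psi_i$ is constant on its interval and the dummy edges have weight zero.
- For $k$-nearest neighbors, use two copies of the node set, with degree exactly $k$ on one side and zero potentials on the other.
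- Thresholding at $\theta$ is the linear case $\psi_i(k)=-\theta k/2$.

## 3 Degree Priors from Data

The application in [7] predicts binary ratings. Its degree priors come from that paper's second theorem, which compares a user's average training and testing ratings. This result is independent of Theorem 1, and it too has a shorter proof.

### 3.1 Concentration bound

Users $u_i$ and items $v_j$ are drawn independently from arbitrary distributions $\mathbb D_u$ and $\mathbb D_v$. Given the users and items, the ratings $Y_{ij}\in\{0,1\}$ are independent, with $\Pr(Y_{ij}=1\mid u_i,v_j)=f(u_i,v_j)$.

Fix a user $i$ and disjoint sets of $c_{\rm tr}\ge1$ training indices and $c_{\rm te}\ge1$ testing indices, chosen independently of the features and ratings. Let $\Delta$ be the user's training average minus the testing average.

**Theorem 2.** *For every $\epsilon>0$, each of $\Pr(\Delta\ge\epsilon)$ and $\Pr(\Delta\le-\epsilon)$ is at most*

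$$\exp\left(-\frac{2\epsilon^2c_{\rm tr}c_{\rm te}}{c_{\rm tr}+c_{\rm te}}\right).\tag{5}$$

This implies the bound $2\exp\big(-\epsilon^2c_{\rm tr}c_{\rm te}/(2(c_{\rm tr}+c_{\rm te}))\big)$ of [7, Theorem 2]. The proof there applies McDiarmid's inequality once to the ratings and once to the items, and then combines the two deviations. If we condition on the user alone, the ratings are independent and identically distributed, and (5) is Hoeffding's bound for two sample means [6]. Appendix A gives the full calculation.

### 3.2 Degree potentials

Let $\bar y_i$ be the training average of user $i$. Setting $\epsilon=|\bar y_i-k/c_{\rm te}|$ in the logarithm of (5) gives the concave potential

$$\psi_i(k)=-\frac{2c_{\rm tr}c_{\rm te}}{c_{\rm tr}+c_{\rm te}}\left(\bar y_i-\frac{k}{c_{\rm te}}\right)^2.$$

This is the potential of [7, Eq. 9] with scale parameter $\lambda=4$. The sharper bound thus leads to the same family of priors that was tested there.

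## 4 Discussion

We have proved the b-matching encoding of concave degree potentials by scoring the enlarged graph with the original model. The proof in [7] shows that the dummy weights are monotone, selects the best dummy edges for a given degree, and cancels the sums belonging to two different degrees to show that the offset is constant. In our proof the offset is immediate, because all b-matchings have the same degrees at the original nodes. The only calculation is the one-edge change (4), which gives both the upper bound and its attainment.

The earlier proofs of Theorem 1 were already short, so the saving is modest in absolute terms. Summing (4) over the deletions recovers the classical inequality between sums of increments, and we claim a more economical argument rather than a new principle. Our step-by-step comparison is with [7] and [4]. We have not made the same comparison with the proofs in [2, 3, 8].

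Concavity enters only through the sign of (4), and some such hypothesis is needed. For arbitrary degree potentials the problem is NP-hard [4, Proposition 1.1].

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] N. Apollonio and A. Sebő. Minconvex factors of prescribed size in graphs. *SIAM Journal on Discrete Mathematics*, 23(3):1297–1310, 2009.

[3] A. Berger and W. Hochstättler. Minconvex graph factors of prescribed size and a simpler reduction to weighted f-factors. *Electronic Notes in Discrete Mathematics*, 28:69–76, 2007.

[4] G. Deza and S. Onn. Optimization over degree sequences of graphs. *Discrete Applied Mathematics*, 296:2–8, 2021. arXiv:1908.09278.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

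[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] B. Huang and T. Jebara. Exact graph structure estimation with degree priors. In *International Conference on Machine Learning and Applications*, 2009.

[8] F. Meunier and S. Onn. Quadratic degree sequence optimization and the critical roots of a graph. arXiv:2608.05827, 2026.

[9] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[10] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

## Appendix A

*Proof of Theorem 2.* Condition on $u_i$ and on the two index sets. The items are independent and identically distributed, so the ratings $Y_{ij}$ are independent Bernoulli variables with common mean $p=\mathrm E_{v\sim\mathbb D_v}f(u_i,v)$.

The rest is Hoeffding's argument [6]. The function $\phi(s)=\log(1-p+pe^s)$ has $\phi(0)=0$, $\phi'(0)=p$ and $\phi''=\phi'(1-\phi')\le 1/4$. Hence $\phi(s)\le ps+s^2/8$ for all real $s$. With $\sigma=1/c_{\rm tr}+1/c_{\rm te}$, independence gives

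$$\log\mathrm E\big[e^{t\Delta}\mid u_i\big]=c_{\rm tr}\,\phi(t/c_{\rm tr})+c_{\rm te}\,\phi(-t/c_{\rm te})\le\frac{\sigma t^2}{8}$$

for all real $t$. Markov's inequality with $t=\pm4\epsilon/\sigma$ bounds each conditional tail by $e^{-2\epsilon^2/\sigma}$, which is (5). This bound does not depend on what we conditioned on, so it holds unconditionally. □

The two corollaries in the appendix of [7] follow by the same argument. For an item's ratings, condition on the item. For edges in a general graph with independent, identically distributed node features, condition on the features of the node whose degree is being estimated.
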